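\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zug}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Strongly-Connected Mean-Payoff Bidding Games\\ with Small or One-Sided Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Richman bidding game, two players repeatedly bid for the right to move a token on a graph, and the winner of each bidding pays the loser. Avni, Henzinger, and Chonev proved that a strongly-connected mean-payoff game of this kind has a value that does not depend on the initial budgets, and that this is the value $c$ of the game in which a fair coin selects the mover. We extend their theorem to strongly-connected games with \emph{charging}, in which the players receive a vertex-dependent income in every round. First, if the total charge at each vertex is at most $2^{-(D+1)}$, where $D$ is the diameter, then the value exists and is the same for all initial vertices and all positive initial budgets. An exponentially small bound is necessary. Second, if only one player is charged, then the same holds for charges of any size, and we give an exact formula for the value in terms of a risk-sensitive random-turn game. The case of zero charges is the original theorem. Third, if both players receive positive charges of order $\delta$ at every vertex, and either the weights are generic or the charges are constant, then we find the value up to $o(\sqrt\delta)$ as $\delta\to0$. For generic weights it is $c+\sigma\sqrt{2\delta}\,L/\sqrt{\pi^2+L^2}+o(\sqrt\delta)$, where $\sigma^2$ is the variance of the random-turn game, $\delta$ is the average total charge, and $L$ is the logarithm of the ratio of the players' average charges.
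\end{abstract}

\section{Introduction}

Games on graphs are a standard model of an ongoing interaction between two parties. The players move a token along the edges, and the resulting infinite path determines the outcome. In a \emph{mean-payoff} game the vertices carry weights. One player, Max, wants the long-run average of the weights to be high, and the other, Min, wants it to be low. Under \emph{Richman bidding} \cite{LLPU96,LLPSU99}, every move is auctioned: the players bid simultaneously from their budgets, and the higher bidder hands his bid to his opponent and chooses the next vertex.

Mean-payoff Richman games were solved by Avni, Henzinger, and Chonev \cite{AHC19}. Their main theorem concerns strongly-connected graphs and has two parts. The game has a value that is the same for all positive initial budgets. Moreover, this value equals the value $c$ of the \emph{random-turn} game, in which a fair coin replaces the auction.

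The theorem assumes that no money ever enters the game. We remove this assumption. We use the model of \emph{charging} of Avni, Goharshady, Henzinger, and Mallik \cite{AGHM24}: at a vertex $v$, Max receives $R_1(v)$, Min receives $R_2(v)$, and the budgets are rescaled to sum to $1$. The following example shows that a small income has a disproportionate effect.

\begin{example}\label{ex:intro}
Take two vertices with weights $1$ and $-1$, and all four edges. Without charges the value is $0$. Suppose that Min alone receives a charge of $\delta$ in every round. By Theorem~\ref{thm:one} the value is
\[
\sup_{\theta>0}\ -\frac{\ln(1+\delta)+\ln\cosh\theta}{\theta},
\]
which is about $-0.14$ for $\delta=0.01$. Suppose instead that Max receives $3\delta/4$ and Min receives $\delta/4$. By Theorem~\ref{thm:two} the value is asymptotic to $\sqrt{2\delta}\,\ln 3/\sqrt{\pi^2+\ln^23}\approx0.467\sqrt\delta$. \qed
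\end{example}

All our results are for Richman bidding on strongly-connected graphs. We start with the first part of the theorem of \cite{AHC19}. We show that it holds for all charging functions with $R_1+R_2\le2^{-(D+1)}$, where $D$ is the diameter of the graph (Theorem~\ref{thm:small}). It can fail for charges of order $2^{-D/2}$ (Example~\ref{ex:ladder}).

We then turn to the second part, the connection with the random-turn game. When only one player is charged, we solve the game exactly, with no bound on the charges (Theorem~\ref{thm:one}). The coin remains fair, but the player who has no income evaluates the random-turn game in a risk-averse way. Setting the charges to zero recovers the theorem of \cite{AHC19} in full. We also find how much new money that theorem tolerates (Corollary~\ref{cor:inflation}). If the total amount of money grows subexponentially, then each player can still guarantee $c$ up to any $\eps>0$, even if all the new money goes to his opponent. Growth at any exponential rate can change the value, unless all cycles have the same mean weight.

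When both players are charged we do not obtain an exact formula. For small charges that are positive at every vertex, we determine the term of order $\sqrt\delta$ in the value in two cases: generic weights with vertex-dependent charges, and arbitrary weights with constant charges (Theorem~\ref{thm:two}). For generic weights, the budget that Max keeps, as a function of the accumulated weight, follows half a period of a damped oscillator. This is the origin of $\pi$ in the example.

\paragraph{Results on other bidding models}
The theorem of \cite{AHC19} has been extended to poorman \cite{AHI18}, taxman \cite{AHZ19}, and all-pay \cite{AJZ21} bidding, where the value is that of a random-turn game with a suitably biased coin. Mean-payoff objectives have also been studied with discrete bids \cite{AS25} and on graphs that mix bidding and turn-based vertices \cite{AHGKM26}. The players have no income in these works. For games with charging, \cite{AGHM24} proves that threshold budgets exist for reachability, safety, B\"uchi, and co-B\"uchi objectives, and observes that they can be nontrivial on strongly-connected graphs. The Robin Hood games of \cite{AAD24}, studied there for reachability, correspond to equal and constant charges.

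\paragraph{Further related work}
We use several known ideas. Potentials and strengths are used as in \cite{AHC19}, and the one-round threshold operator is from \cite{AGHM24}. Keeping a budget that is exponential in the accumulated weight is the idea behind the strategies of \cite{AJZ21}. Our multiplicative potentials come from risk-sensitive control \cite{HM72} and nonlinear Perron--Frobenius theory \cite{GG04}, and the formula in Theorem~\ref{thm:one} has the form of the entropic value-at-risk \cite{Ahm12}. Min's strategy in that theorem uses Blackwell's approachability argument \cite{Bla56}, and Theorem~\ref{thm:small} uses Kohlberg's invariant half-lines \cite{Koh80}. Theorems~\ref{thm:one} and~\ref{thm:two} are analogous to results on the speed of monostable \cite{Wei82} and bistable \cite{FM77} fronts, and the comparison with smooth functions in Section~\ref{sec:two} is in the spirit of \cite{BS91}. We use no result from these last three papers.

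\section{Preliminaries}

A \emph{game} is a tuple $\G=\zug{V,N,w,R_1,R_2}$. Here $V$ is a finite set of vertices, $N(v)\neq\emptyset$ is the set of out-neighbors of $v$, $w:V\to\R$ gives the weights, and $R_1,R_2:V\to[0,\infty)$ give the charges of Max and Min. We write $R=R_1+R_2$. \emph{Throughout, the graph is strongly connected.} Its diameter $D$ is the largest distance from one vertex to another. We call $\G$ \emph{trivial} if all cycles have the same mean weight, in which case all plays have the same payoff.

\paragraph{Bidding with charging}
A \emph{configuration} $(v,x)$ consists of the position of the token and Max's budget $x\in[0,1]$. Min's budget is $1-x$. A round begins by changing Max's budget to
\[
\psi_v(x)=\frac{x+R_1(v)}{1+R(v)}
\]
and Min's to $1-\psi_v(x)$. Each player then bids an amount within his budget. The higher bidder pays his bid to the other player and moves the token to a neighbor of $v$. All our strategies work however ties are resolved.

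\paragraph{Strategies and plays}
A strategy maps each history to a legal bid and a move. We denote a play by $(v_0,x_0),(v_1,x_1),\ldots$, with budgets recorded before charging. Its \emph{energy} at time $t$ is $E_t=\sum_{i<t}w(v_i)$, and its \emph{payoff} is $\liminf_t E_t/t$. The \emph{mirror} of $\G$ exchanges the players: it replaces $w,R_1,R_2,x$ by $-w,R_2,R_1,1-x$.

\paragraph{Values}
As in \cite{AHC19}, we require an exact guarantee from Min and an approximate one from Max.

\begin{definition}[Mean-payoff value]
The game $\G$ \emph{has value} $\gamma^*$, written $\MP(\G)=\gamma^*$, if from \emph{every} configuration $(v,x)$ with $0<x<1$, Min can guarantee a payoff of at most $\gamma^*$, and for every $\eps>0$ Max can guarantee a payoff of at least $\gamma^*-\eps$.
\end{definition}

We say that Max \emph{secures} $\gamma$ if from every configuration with $x>0$ he can guarantee, for some constant $C$, that $E_t\ge\gamma t-C$ for all $t$. Dually, Min secures $\gamma$ if from every configuration with $x<1$ he can guarantee $E_t\le\gamma t+C$ for all $t$. Min \emph{forces drops at} $\gamma$ if from every configuration with $x<1$, and for every $K$, he can guarantee that $E_t\le\gamma t-K$ for some $t$. If Min secures $\gamma$, then he forces drops at every larger number.

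\begin{lemma}\label{lem:value}
If Max secures every $\gamma<\gamma^*$ and Min forces drops at every $\gamma>\gamma^*$, then $\MP(\G)=\gamma^*$.
\end{lemma}
\begin{proof}
Only Min's guarantee needs a proof. He plays in stages. In stage $k$ he imagines that he has half of his current budget and that Max has the rest of the money. He forces a drop at $\gamma^*+1/k$ so large that, when it occurs, the whole play satisfies $E_t\le(\gamma^*+1/k)t$. The payments in the real and imagined plays are equal, and $\psi_v$ is strictly increasing, so Min's real budget stays strictly above the imagined one. Hence Min's bids are legal in the real play, Max's bids are legal in the imagined play, and Min starts the next stage with a positive budget.
\end{proof}

\paragraph{Random-turn games}
For $f:V\to\R$, let
\[
\Phi f(v)=\tfrac12\Big(\max_{u\in N(v)}f(u)+\min_{u\in N(v)}f(u)\Big).
\]
The operator $\Phi$ is monotone and continuous, and $\Phi(af+b)=a\Phi f+b$ for all $a,b\in\R$. If $f\ge0$ and $u\in N(v)$, then $\Phi f(v)\ge f(u)/2$.

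The random-turn game $\RT(\G)$ has no budgets or charges, and a fair coin selects the mover in each round. We denote its expected mean-payoff value by $c$. There is a \emph{potential} $h:V\to\R$ with $h+c=w+\Phi h$; see \cite{AHC19}. The \emph{strength} of $v$ is $\St(v)=\frac12(\max_{N(v)}h-\min_{N(v)}h)$, and we put $S=\max_v\St(v)$.

\begin{lemma}\label{lem:osc}
If $\eta\ge0$ and $f\le\Phi f+\eta$, then $\max f-\min f\le(2^{D+1}-2)\eta$.
\end{lemma}
\begin{proof}
The function $g=\max f-f\ge0$ satisfies $g\ge\Phi g-\eta$. So $g(u)\le2g(v)+2\eta$ for $u\in N(v)$. Apply this along shortest paths from a vertex at which $g=0$.
\end{proof}

\paragraph{One round of bidding}
The following is the basic argument of \cite{LLPU96}.

\begin{lemma}\label{lem:round}
Let $(v,x)$ be a configuration, let $(v',x')$ denote the next one, and let $f:N(v)\to\R$.
\begin{enumerate}
\item If $f\ge0$ and $\psi_v(x)\ge\Phi f(v)$, then Max can ensure $x'\ge f(v')$.
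\item If $f\le1$ and $\psi_v(x)\le\Phi f(v)$, then Min can ensure $x'\le f(v')$.
\end{enumerate}
A strict inequality for $\psi_v(x)$ gives a strict inequality for $x'$.
\end{lemma}
\begin{proof}
Let $p=\min f$ and $q=\max f$. Max bids $(q-p)/2$, which is legal since $p\ge0$. If he wins, he keeps at least $p$ and moves to a minimizer of $f$. If he loses, he has at least $q$. The second item is the first one for $1-f$ in the mirror game.
\end{proof}

Following \cite{AGHM24}, define a monotone continuous operator $F$ on $[0,1]^V$ by
\[
Ff(v)=\min\big\{1,\max\{0,\ (1+R(v))\Phi f(v)-R_1(v)\}\big\}.
\]
The corresponding operator of the mirror game maps $1-f$ to $1-Ff$. For $x\in[0,1]$, the inequality $x>Ff(v)$ implies $\psi_v(x)>\Phi f(v)$, and likewise for $<$. Therefore:
\begin{equation}\label{eq:F}
\text{if $x>Ff(v)$, Max can ensure $x'>f(v')$;\qquad if $x<Ff(v)$, Min can ensure $x'<f(v')$.}
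\end{equation}

\section{Games with Small Charges}\label{sec:small}

\begin{theorem}\label{thm:small}
Let $\G$ be a strongly-connected game with $R(v)\le2^{-(D+1)}$ for every $v$. Then $\G$ has a value, common to all initial vertices and all positive initial budgets.
\end{theorem}

For each $\gamma$ we consider the budget that Max needs in order to keep $E_t-\gamma t$ bounded from below. We show that, with finitely many exceptions $\gamma$, this budget is either $0$ at all vertices or $1$ at all vertices.

\subsection{Thresholds for bounding the energy}

Fix $\gamma$. For $y<0$ and all $k$, let $T_k(v,y)=1$. For $y\ge0$, let $T_0(v,y)=0$ and
\[
T_{k+1}(v,y)=F\big(T_k(\cdot,\,y+w(v)-\gamma)\big)(v).
\]
By induction, $T_k$ is nondecreasing in $k$ and nonincreasing in $y$. By continuity of $F$, the limit $T=\lim_kT_k$ satisfies the same recursion. We think of $y$ as an initial credit, and put $y_t=y+E_t-\gamma t$. From~\eqref{eq:F} we get the following.
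\begin{itemize}
\item[(A)] If $x>T(v,y)$, then Max can maintain $x_t>T(v_t,y_t)$, and so $y_t\ge0$ for all $t$.
\item[(B)] If $x<T(v,y)$, then Min can force $y_t<0$ for some $t$. Indeed, $x<T_k(v,y)$ for some $k$, and Min maintains $x_t<T_{k-t}(v_t,y_t)$ until the credit is negative. This happens by time $k$.
\end{itemize}
Let $f_\gamma(v)=\lim_{y\to\infty}T(v,y)$. Then $Ff_\gamma=f_\gamma$, and $f_\gamma\le T(\cdot,y)$ for all $y$. We call a fixed point of $F$ \emph{interior} if all its values lie in $(0,1)$.

\begin{lemma}\label{lem:fixed}
If $R\le2^{-(D+1)}$, then every fixed point $f$ of $F$ is identically $0$, identically $1$, or interior.
\end{lemma}
\begin{proof}
We have $f\le(1+R)\Phi f\le\Phi f+2^{-(D+1)}\max f$. By Lemma~\ref{lem:osc}, $\min f\ge2^{-D}\max f$. So if $f$ vanishes somewhere, it vanishes everywhere. The mirror game gives the same for $1-f$.
\end{proof}

\subsection{Crossing an interior fixed point}

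Let $f$ be an interior fixed point, so that $\psi_v(f(v))=\Phi f(v)$. Let $N_1(v)$ and $N_2(v)$ be the sets of minimizers and maximizers of $f$ in $N(v)$. Intuitively, when the budget is close to $f$, these are the only moves that Max and Min, respectively, can afford. The random-turn game with these restricted moves has the operator
\[
\Psi b(v)=w(v)+\tfrac12\Big(\max_{N_1(v)}b+\min_{N_2(v)}b\Big).
\]
It is piecewise affine and nonexpansive in the maximum norm. Kohlberg's theorem \cite{Koh80} states that every such map has an invariant half-line: there are $b,\chi\in\R^V$ with
\begin{equation}\label{eq:half}
\Psi(b+s\chi)=b+(s+1)\chi\qquad\text{for all }s\ge0.
\end{equation}
The vector $\chi=\lim_k\Psi^k(0)/k$ is determined by $\Psi$. There are finitely many choices of the sets $N_i(v)$. Hence the entries of $\chi$, over all interior fixed points $f$, form a finite set $X$.

The next lemma says that for $\gamma<\max\chi$, Max can start slightly below $f$ and keep the rate $\gamma$ until he is above $f$.

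\begin{lemma}\label{lem:cross}
Let $f$ and $\chi$ be as above, and let $\gamma<\max\chi$. There are a vertex $v$ and constants $0<a'<\min f$ and $C$ such that from $(v,f(v)-a')$ Max can guarantee the following. For some $\tau\le\infty$, we have $E_t\ge\gamma t-C$ for all finite $t\le\tau$, and if $\tau<\infty$ then $x_\tau\ge f(v_\tau)+a'$.
\end{lemma}
\begin{proof}
Let $\chi^*=\max\chi$ and $V^*=\{v:\chi(v)=\chi^*\}$. Dividing~\eqref{eq:half} by $s$ and letting $s\to\infty$ gives $\chi(v)=\frac12(\max_{N_1(v)}\chi+\min_{N_2(v)}\chi)$. So for $v\in V^*$ we have $N_2(v)\subseteq V^*$ and $N_1(v)\cap V^*\ne\emptyset$. Let $v^+$ maximize $b$ in $N_1(v)\cap V^*$, and let $v^-$ minimize $b$ in $N_2(v)$. For large $s$, \eqref{eq:half} gives
\[
b(v)+\chi^*=w(v)+\tfrac12\big(b(v^+)+b(v^-)\big).
\]
Put $Z(v,y)=e^{-\theta(y+b(v))}$. Given $v\in V^*$ and $y$, write $y'=y+w(v)-\gamma$, $Z=Z(v,y)$, and $Z^\pm=Z(v^\pm,y')$. The ratio $(Z^++Z^-)/(2Z)$ does not depend on $y$. At $\theta=0$ it equals $1$ and has derivative $\gamma-\chi^*<0$. We can therefore fix $\theta>0$ and $\kappa\in(0,\frac12]$ such that
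\[
\tfrac12(Z^++Z^-)\le(1-\kappa)Z\qquad\text{for all }v\in V^*.
\]
Choose $0<a\le\min f$ such that distinct values of $f$ differ by at least $2a$. Let $a'=\kappa a$ and
\[
P(v,y)=f(v)+a\big(Z(v,y)-1\big).
\]
Start at any $v\in V^*$, with the credit $y$ for which $Z=\frac12$. Then $f(v)-a'\ge P(v,y)$. Max maintains $v_t\in V^*$ and $x_t\ge P(v_t,y_t)$. If $Z(v_t,y_t)>1+\kappa$, then $x_t\ge f(v_t)+a'$, and he stops with $\tau=t$.

Consider a round with $Z\le1+\kappa$, and let $p=P(v^+,y')$ and $q=P(v^-,y')$. Then
\[
\psi_v(x)\ \ge\ \Phi f(v)+\frac{a(Z-1)}{1+R(v)}\ \ge\ \Phi f(v)+a\big((1-\kappa)Z-1\big)\ \ge\ \frac{p+q}2 .
\]
For the middle inequality, if $Z\le1$ then $(Z-1)/(1+R(v))\ge Z-1$, and if $1<Z\le1+\kappa$ then $(1-\kappa)Z-1<0<Z-1$. Clearly $p\ge0$. Also $p\le q$. Indeed, if $f$ is constant on $N(v)$, then $b(v^+)\ge b(v^-)$. Otherwise $f(v^-)-f(v^+)\ge2a$, while $Z^+\le2$.

Max bids $(q-p)/2$. If he wins, he moves to $v^+$ with at least $p$. If he loses, he has at least $q$, and Min moves to some $u$. If $u\in N_2(v)$, then $u\in V^*$ and $P(u,y')\le q$. Otherwise $q\ge f(v^-)-a\ge f(u)+a$, and Max stops.

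Before time $\tau$ we have $Z\le1+\kappa$, which bounds $y_t$ from below. The last round changes $y_t$ by a bounded amount.
\end{proof}

\begin{lemma}\label{lem:exceptional}
If $f_\gamma$ is interior, then $\gamma\in X$.
\end{lemma}
\begin{proof}
Let $f=f_\gamma$. We show that $\max\chi\le\gamma\le\min\chi$.

Suppose that $\gamma<\max\chi$, and take $v,a',C$ from Lemma~\ref{lem:cross}. Choose $\bar y\ge0$ with $T(\cdot,\bar y)<f+a'$. From $(v,f(v)-a')$ with credit $\bar y+C$, Max follows the lemma until time $\tau$ and then follows (A). The credit is never negative. This contradicts (B), because $f(v)-a'<T(v,\bar y+C)$.

Suppose that $\gamma>\min\chi$, and choose $\gamma'$ strictly between them. In the mirror game, $1-f$ is an interior fixed point whose associated vector is $-\chi$. So Lemma~\ref{lem:cross} gives a configuration $(v,f(v)+a')$ from which Min keeps $E_t\le\gamma't+C$ until a time $\tau$ with $x_\tau<f(v_\tau)$. Take any credit $y$. If $\tau=\infty$, then $y_t\to-\infty$. If $\tau<\infty$, then $x_\tau<T(v_\tau,y_\tau)$, and Min makes the credit negative by (B). This contradicts (A) when $y$ is so large that $T(v,y)<f(v)+a'$.
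\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
If $f_\gamma\equiv0$, then Max secures $\gamma$ by (A), and in particular $\gamma\le\max w$. We have $f_\gamma\equiv0$ for $\gamma\le\min w$. So $\gamma^*=\sup\{\gamma:f_\gamma\equiv0\}$ is finite, and Max secures every smaller number. Given $\gamma>\gamma^*$, choose $\gamma'\in(\gamma^*,\gamma)\setminus X$. By Lemmas~\ref{lem:fixed} and~\ref{lem:exceptional}, $f_{\gamma'}\equiv1$. By (B), Min forces drops at $\gamma'$, and hence at $\gamma$. Apply Lemma~\ref{lem:value}.
\end{proof}

The bound on the charges must be exponentially small.

\begin{example}\label{ex:ladder}
Let $k\ge3$. Take vertices $a_0,\ldots,a_{k-1}$ of weight $1$ and $b_0,\ldots,b_{k-1}$ of weight $-1$. Let $N(a_i)=\{a_0,a_{i+1}\}$ and $N(b_i)=\{b_0,b_{i+1}\}$, where $a_k=b_0$ and $b_k=a_0$. Then $D=2k-1$. Let $R_1\equiv R_2\equiv2^{1-k}$, so $R=2^{(3-D)/2}$.

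Starting at $a_0$, Max always bids his whole budget and moves to $a_0$. After charging he has at least $R/3$. A loss at least doubles his budget, and charging moves it towards $\frac12$ without reaching or crossing $\frac12$. Since $2^{k-1}R/3>\frac12$, he never loses $k$ biddings in a row. So he guarantees the payoff $1$ from $a_0$. Symmetrically, Min guarantees $-1$ from $b_0$. \qed
\end{example}

\section{Games with One-Sided Charges}\label{sec:one}

For $\theta\in\R$, define an operator on nonnegative functions by
\[
A_\theta\varphi(v)=(1+R(v))\,e^{-\theta w(v)}\,\Phi\varphi(v),
\qquad\text{and let}\qquad
\Lambda(\theta)=\lim_{t\to\infty}\tfrac1t\ln A_\theta^t\mathbf 1(v).
\]
Lemma~\ref{lem:eigen} shows that the limit exists and does not depend on $v$. By backward induction, $A_\theta^t\mathbf1(v)$ is the value of $t$ rounds of $\RT(\G)$ when Max minimizes, and Min maximizes, the expectation of $e^{-\theta E_t}\prod_{i<t}(1+R(v_i))$.

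\begin{theorem}\label{thm:one}
Let $\G$ be a strongly-connected game with $R_1\equiv0$ and arbitrary $R_2\ge0$. Then $\G$ has a value, and
\[
\MP(\G)=\sup_{\theta>0}\ -\frac{\Lambda(\theta)}\theta .
\]
If also $R_2\equiv0$, this number is $c$. If instead $R_2\equiv0$ and $R_1$ is arbitrary, then $\G$ has a value, which is the negative of the value of its mirror.
\end{theorem}

\subsection{Multiplicative potentials}

The existence of the eigenvector below is a special case of \cite{GG04}. We include the short proof.

\begin{lemma}\label{lem:eigen}
For every $\theta$ there is $\varphi_\theta>0$ with $\max\varphi_\theta=1$ and $A_\theta\varphi_\theta=e^{\Lambda(\theta)}\varphi_\theta$. The function $\Lambda$ is continuous, and $\min\varphi_\theta$ is bounded away from $0$ for bounded $\theta$. If $\xi>0$ and $e^a\xi\le A_\theta\xi\le e^b\xi$, then $a\le\Lambda(\theta)\le b$.
\end{lemma}
\begin{proof}
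Every vertex has a predecessor, so $\varphi\mapsto A_\theta\varphi/\|A_\theta\varphi\|_1$ is a continuous self-map of the simplex. Brouwer's theorem gives a nonzero eigenvector $\varphi\ge0$ with a positive eigenvalue $e^\lambda$. For $u\in N(v)$,
\begin{equation}\label{eq:harnack}
\varphi(v)\ge\tfrac12e^{-\theta w(v)-\lambda}\varphi(u),
\end{equation}
so $\varphi>0$ by strong connectivity. Every $\xi>0$ lies between two positive multiples of $\varphi$, and $A_\theta$ is monotone and homogeneous. Hence $\frac1t\ln A_\theta^t\xi(v)\to\lambda$. This gives $\lambda=\Lambda(\theta)$ and the last claim. The last claim, applied to $\xi=\varphi_{\theta'}$, gives $|\Lambda(\theta)-\Lambda(\theta')|\le|\theta-\theta'|\max|w|$. The bound on $\min\varphi_\theta$ follows from~\eqref{eq:harnack}.
\end{proof}

We write $\Lambda_0$ and $\varphi^0_\theta$ for these objects in the game with the charges removed. The potential $h$ satisfies $e^{-\theta w}\,\Phi(e^{-\theta h})=e^{-\theta c}\cosh(\theta\,\St)\,e^{-\theta h}$. Therefore
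\begin{equation}\label{eq:L0}
-c\theta\ \le\ \Lambda_0(\theta)\ \le\ -c\theta+S^2\theta^2/2 .
\end{equation}
Let $\gamma^*$ be the supremum in Theorem~\ref{thm:one}, and let $\mu$ be the least mean weight of a cycle. Since $\Lambda\ge\Lambda_0$, we have $\gamma^*\le c$. On every path $E_t\ge\mu t-O(1)$, so $\Lambda(\theta)\le\ln(1+\max R)-\theta\mu$ for $\theta>0$. Hence $\gamma^*\ge\mu$.

\subsection{A Max strategy}

\begin{lemma}\label{lem:max}
If $R_1\equiv0$ and $\theta>0$, then Max secures $-\Lambda(\theta)/\theta$.
\end{lemma}
\begin{proof}
Max maintains $x_t\ge x_0\,\varphi_\theta(v_t)\,e^{-\theta E_t-t\Lambda(\theta)}$. This holds for $t=0$. If it holds at time $t$, then the eigenvector equation gives
\[
\psi_{v_t}(x_t)=\frac{x_t}{1+R(v_t)}\ \ge\ x_0\,\Phi\varphi_\theta(v_t)\,e^{-\theta E_{t+1}-(t+1)\Lambda(\theta)},
\]
and Lemma~\ref{lem:round} applies. Since $x_t\le1$, the quantity $\theta E_t+t\Lambda(\theta)$ is bounded from below.
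\end{proof}

\subsection{A Min strategy}

Min first makes Max poor. He then has to keep Max poor and keep the energy low at the same time. He does so by varying $\theta$ during the play.

\begin{lemma}\label{lem:poor}
Let $R_1\equiv0$, $R_2\not\equiv0$, and $a\in(0,1)$. From every configuration with $x<1$, there is $k$ such that Min can ensure $x_k<a$.
\end{lemma}
\begin{proof}
Here $Ff=\min\{1,(1+R)\Phi f\}$. The iterates $F^ka$ of the constant function $a$ increase to a fixed point $f\ge a$. Suppose that $\min f<1$. At a minimizer $v$ we have $f(v)=(1+R(v))\Phi f(v)$, so $R(v)=0$ and all neighbors of $v$ are minimizers. Strong connectivity gives $R\equiv0$, a contradiction. Thus $f\equiv1$, and $x<F^ka(v)$ for some $k$. Apply~\eqref{eq:F} $k$ times.
\end{proof}

\begin{lemma}\label{lem:min}
If $R_1\equiv0$ and $R_2\not\equiv0$, then Min secures every $\gamma>\gamma^*$.
\end{lemma}
\begin{proof}
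It suffices to guarantee $E_t\le\gamma t+O(\sqrt t)$ for every $\gamma>\gamma^*$. We have $\Lambda(\theta)+\theta\gamma>0$ for $\theta>0$, by the definition of $\gamma^*$. Also $\Lambda(0)>0$. Otherwise $\varphi_0\ge(1+R)\Phi\varphi_0$, and considering the minimizers of $\varphi_0$ gives $R\equiv0$ as in the previous proof. Let $\Theta=6/(\gamma-\mu)$, and choose $\kappa\in(0,1]$ with $\Lambda(\theta)+\theta\gamma\ge2\kappa$ on $[0,\Theta]$.

\smallskip\noindent\textbf{Blocks.}
Min plays in blocks of $n$ rounds, where $n$ is a large constant. He keeps a bound $\xi_t>0$ with $x_t\le\xi_t$. Let $\ell_t=-\ln\xi_t$. For a block that starts at time $s$, define
\[
\Delta_1=\ell_{s+n}-\ell_s-\kappa n,\qquad\Delta_2=\gamma n-(E_{s+n}-E_s).
\]
There are two kinds of blocks.

In a \emph{$\theta$-block}, for $\theta\in[0,\Theta]$, the bound is
\[
\xi_t=\xi_s\,\frac{\varphi_\theta(v_t)}{\varphi_\theta(v_s)}\,e^{-\theta(E_t-E_s)-(t-s)\Lambda(\theta)}.
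\]
By the eigenvector equation and Lemma~\ref{lem:round}, Min maintains $x_t\le\xi_t$, provided that all possible values of $\xi_t$ in the block are at most $1$. We have $\Delta_1+\theta\Delta_2\ge\kappa n+\ln\min\varphi_\theta$. For large $n$ this is nonnegative for all $\theta\in[0,\Theta]$.

In a \emph{rush}, Min bids $2\xi_t$ and sets $\xi_{t+1}=3\xi_t$. Under the same proviso, these bids are legal, they win, and $x_t\le\xi_t$ persists. Min moves to a cycle of mean $\mu$ and follows it. For large $n$ we have $\Delta_2\ge(\gamma-\mu)n/2$, and $\Delta_1\ge-3n$. So $\Delta_2\ge0$, and $\Delta_1+\theta\Delta_2\ge0$ for all $\theta\ge\Theta$.

Fix $n$. We have shown that for every vector $\alpha\in[0,\infty)^2$, some block guarantees $\zug{\alpha,\Delta}\ge0$, where $\Delta=(\Delta_1,\Delta_2)$. Moreover, there is a constant $K$ such that $\|\Delta\|_2\le K$ in all blocks, and the proviso holds whenever $\ell_s\ge K$.

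\smallskip\noindent\textbf{Choosing the blocks.}
By Lemma~\ref{lem:poor}, after a bounded number of rounds Min can start with $\ell_0=K+K^2/(4\kappa n)$. We count time from that moment. Let $z_k$ be the sum of the vectors $\Delta$ of the first $k$ blocks, and write $z_k=z_k^+-z_k^-$ with coordinatewise positive and negative parts. Min chooses the next block for $\alpha=z_k^-$. Since $\|z_{k+1}^-\|_2$ is the distance from $z_{k+1}$ to $[0,\infty)^2$,
\[
\|z_{k+1}^-\|_2^2\ \le\ \|z_{k+1}-z_k^+\|_2^2\ =\ \|\Delta-z_k^-\|_2^2\ \le\ \|z_k^-\|_2^2+K^2 .
\]
Inductively, $\|z_k^-\|_2\le K\sqrt k$. The first coordinate gives $\ell_{kn}\ge\ell_0+\kappa nk-K\sqrt k\ge K$, so the next block is always legal. The second gives $E_{kn}\le\gamma kn+K\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $R_1\equiv0$. Max secures every $\gamma<\gamma^*$ by Lemma~\ref{lem:max}. If $R_2\not\equiv0$, Min secures every $\gamma>\gamma^*$ by Lemma~\ref{lem:min}. If $R_2\equiv0$, then $\gamma^*=c$ by~\eqref{eq:L0}, and Min secures every $\gamma>c$ by Lemma~\ref{lem:max} in the mirror game. Securing is symmetric between the players, so Lemma~\ref{lem:value} applies both to $\G$ and to its mirror.
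\end{proof}

\subsection{How much new money can be tolerated?}

In this subsection the charges need not be functions of the vertex. They may be chosen by the opponent and announced at the start of each round. Let $R^{(s)}$ be the total charge in round $s$. Then $m_t=\prod_{s<t}(1+R^{(s)})$ is the amount of money that would be in the game at time $t$ if budgets were not rescaled. For example, if each player earns a fixed wage per round, then $m_t$ grows linearly.

\begin{corollary}\label{cor:inflation}
Suppose that $\limsup_t\frac1t\ln m_t\le\rho$ on every play. For every $\eps>0$, and with any positive budget, Max can guarantee a payoff of at least $c-S\sqrt{2\rho}-\eps$, and Min a payoff of at most $c+S\sqrt{2\rho}+\eps$. Conversely, if $\G$ is nontrivial and $\rho>0$, then the charges $R_1\equiv0$ and $R_2\equiv e^\rho-1$ give a value strictly below $c$.
\end{corollary}
\begin{proof}
Charging leaves Max at least $x_t/(1+R^{(t)})$. So, as in Lemma~\ref{lem:max}, he can maintain
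\[
x_t\ge x_0\,\varphi^0_\theta(v_t)\,e^{-\theta E_t-t\Lambda_0(\theta)}/m_t .
\]
By~\eqref{eq:L0}, the payoff is at least $c-S^2\theta/2-\rho/\theta$. Optimize over $\theta>0$. For Min, use the mirror game.

For the converse, we first show that $\mu<c$. If $u$ minimizes $h$ in $N(v)$, then $w(v)-c=h(v)-h(u)-\St(v)$. Take a bottom strongly-connected component of the graph of all such edges. If $\St$ vanishes on it, then it is closed under $N$, so it equals $V$ and $\G$ is trivial. Hence it contains a cycle through a vertex of positive strength, and this cycle has mean below $c$.

Multiplying~\eqref{eq:harnack} around a cycle of mean $\mu$ gives $\Lambda_0(\theta)\ge-\theta\mu-\ln2$. Since $\Lambda=\Lambda_0+\rho$, we obtain $-\Lambda(\theta)/\theta\le\min\{c-\rho/\theta,\ \mu+(\ln2)/\theta\}$. The supremum of the right-hand side is below $c$.
\end{proof}

\section{Games with Small Two-Sided Charges}\label{sec:two}

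Fix a nontrivial weighted graph $\G$ and functions $r_1,r_2:V\to(0,\infty)$. Let $\G_\delta$ be the game with charges $R_i=\delta r_i$. By Theorem~\ref{thm:small}, it has a value for all small $\delta>0$.

We call $\G$ \emph{regular} if it has a potential $h$ with two properties. First, in each $N(v)$, the function $h$ has a unique maximizer $v^+$ and a unique minimizer $v^-$. Second, the Markov chain $M$ that moves from $v$ to $v^+$ or $v^-$ by a fair coin has a single recurrent class. We then let $\nu$ be its stationary distribution, write $\nu(f)=\sum_v\nu(v)f(v)$, and put $\sigma=\sqrt{\nu(\St^2)}$. We have $\sigma>0$, since otherwise every recurrent vertex has one neighbor and the graph is a single cycle.

Regularity is generic: on a fixed graph it holds for all $w$ outside finitely many hyperplanes (compare \cite{AGH16}). Indeed, any choice of maximizers and minimizers gives one of finitely many chains $M$, with $h+c=w+Mh$. If $M$ has two recurrent classes, then $w$ has the same mean on both, which confines $w$ to a hyperplane. Otherwise $w\mapsto h$ is a surjective linear map to $\R^V$ modulo constants, so each equality $h(u)=h(u')$ with $u\neq u'$ confines $w$ to a hyperplane.

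For games that need not be regular, Lemma~\ref{lem:var} below defines two numbers $\sigma_+,\sigma_->0$ that replace $\sigma$. We also use the continuous function $J:(-1,\infty)\to\R$ given by
\[
J(\zeta)=\frac{\zeta\arccos\zeta}{\sqrt{1-\zeta^2}}\ \ (\zeta<1),\qquad J(1)=1,\qquad J(\zeta)=\frac{\zeta\operatorname{arcosh}\zeta}{\sqrt{\zeta^2-1}}\ \ (\zeta>1).
\]

\begin{theorem}\label{thm:two}
Let $\G$ be strongly connected and nontrivial, let $r_1,r_2>0$, and let $\delta\to0$.
\begin{enumerate}
\item Suppose that $\G$ is regular, and scale $r_1,r_2$ so that $\nu(r_1+r_2)=1$. Let $r=\nu(r_1)$ and $L=\ln\frac r{1-r}$. Then
\[
\MP(\G_\delta)=c+\sigma\sqrt{2\delta}\,\frac L{\sqrt{\pi^2+L^2}}+o(\sqrt\delta).
\]
\item Suppose that $r_1\equiv r$ and $r_2\equiv1-r$, with no regularity assumption. Then $\MP(\G_\delta)=c+g^*\sqrt\delta+o(\sqrt\delta)$, where $g^*$ is the unique solution $g\in(-\sqrt2\sigma_+,\sqrt2\sigma_-)$ of
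\begin{equation}\label{eq:match}
\frac r{\sigma_+}\exp\Big(-J\Big(\frac g{\sqrt2\sigma_+}\Big)\Big)=\frac{1-r}{\sigma_-}\exp\Big(-J\Big(\frac{-g}{\sqrt2\sigma_-}\Big)\Big).
\end{equation}
\end{enumerate}
\end{theorem}

We prove both cases together, writing $\sigma_+=\sigma_-=\sigma$ in Case~1. We subtract $c$ from all weights, so from now on $c=0$.

\subsection{The variances of a random-turn game}

This subsection is needed only in Case~2.

\begin{lemma}\label{lem:var}
There are $\sigma_+,\sigma_->0$ such that $\Lambda_0(\theta)=\sigma_\pm^2\theta^2/2+O(|\theta|^3)$ as $\theta\to0^\pm$. Moreover, $\varphi^0_\theta=1+O(|\theta|)$.
\end{lemma}
\begin{proof}
We have $\varphi^0_\theta=e^{-\theta w-\Lambda_0(\theta)}\Phi\varphi^0_\theta\le\Phi\varphi^0_\theta+O(|\theta|)$, so the last claim follows from Lemma~\ref{lem:osc}. For the first claim we treat $\theta>0$. The mirror game gives $\theta<0$.

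Given $\theta$, consider the chain $M$ that moves from $v$, by a fair coin, to a uniformly random maximizer or to a uniformly random minimizer of $\varphi^0_\theta$ in $N(v)$. Let $C$ be a recurrent class. Let $\lambda_{M,C}(s)$ be the logarithm of the Perron root of the irreducible matrix $(e^{-sw(v)}M_{vu})_{v,u\in C}$. This is an analytic function of $s$. At $s=\theta$, the restriction of $\varphi^0_\theta$ to $C$ is a positive eigenvector, so $\Lambda_0(\theta)=\lambda_{M,C}(\theta)$.

Only finitely many pairs $(M,C)$ can occur. So there is $\theta_0>0$ such that any two distinct functions $\lambda_{M,C}$ differ at every point of $(0,\theta_0)$. Fix $\theta_1\in(0,\theta_0)$ and its pair $(M,C)$. By continuity, $\Lambda_0=\lambda_{M,C}$ on all of $(0,\theta_0)$. Together with~\eqref{eq:L0}, this gives the expansion with $\sigma_+^2=\lambda_{M,C}''(0)$.

It remains to show that $\sigma_+>0$. We use the standard formulas for the derivatives of the Perron root. Let $\nu_C$ be the stationary distribution on $C$. Then $\nu_C(w)=-\lambda_{M,C}'(0)=0$, and $\lambda_{M,C}''(0)$ is the asymptotic variance $\nu_C\big(M(b^2)-(Mb)^2\big)$, where $b=w+Mb$ on $C$. Suppose that it is $0$. Then $b$ is constant on the $M$-successors of each $v\in C$, so $w(v)=b(v)-b(u)$ for every such successor $u$. Hence $e^{-\theta_1b}$ is a Perron vector at $s=\theta_1$, and it is proportional to $\varphi^0_{\theta_1}$ on $C$. Thus the maximum and the minimum of $\varphi^0_{\theta_1}$ on $N(v)$ agree, and every neighbor of $v\in C$ is an $M$-successor. It follows that $C=V$ and that every cycle has weight $0$. This contradicts nontriviality.
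\end{proof}

\subsection{The limiting budget profile}

Let $\eps=\sqrt\delta$, and suppose that Max aims at the payoff $g\eps$. He tracks the rescaled credit $z_t=z_0+\eps(E_t-g\eps t)$. In a round at $v$, it changes from $z$ to
\[
z'=z+\eps w(v)-g\eps^2 .
\]
We will see that, roughly, he can keep his budget above a decreasing function $Q(z)$ if $\B_gQ<0$, where
\[
\B_gQ=\tfrac12\sigma_+^2\max\{Q'',0\}+\tfrac12\sigma_-^2\min\{Q'',0\}-gQ'+Q-r .
\]

\begin{lemma}\label{lem:ode}
Equation~\eqref{eq:match} has a solution in $(-\sqrt2\sigma_+,\sqrt2\sigma_-)$. For every such solution $g^*$ there is a $C^2$ function $U$ on an interval $[a_0,a_1]$ such that $\B_{g^*}U=0$, $U'<0$ on $(a_0,a_1)$, and
\[
U(a_0)=1,\quad U(a_1)=0,\quad U'(a_0)=U'(a_1)=0,\quad U''(a_0)<0<U''(a_1).
\]
\end{lemma}
\begin{proof}
We have $J(\zeta)\to-\infty$ as $\zeta\to-1$. So the left side of~\eqref{eq:match} tends to infinity at one end of the interval, and the right side at the other end, while in each case the opposite side stays bounded. Hence a solution $g^*$ exists.

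For $\zeta>-1$, let $u_\zeta$ solve $u''+2\zeta u'+u=0$ with $u(0)=-1$ and $u'(0)=0$. With $\omega=\sqrt{|1-\zeta^2|}$, the derivative $u_\zeta'(s)$ equals $e^{-\zeta s}\sin(\omega s)/\omega$, $se^{-s}$, or $e^{-\zeta s}\sinh(\omega s)/\omega$, according as $\zeta<1$, $\zeta=1$, or $\zeta>1$. In each case $u_\zeta''$ is positive up to a first zero $s_\zeta$, and $u_\zeta'(s_\zeta)=e^{-J(\zeta)}$.

Let $\zeta_\pm=\pm g^*/(\sqrt2\sigma_\pm)$, and consider the two arcs
\[
r-(1-r)\,u_{\zeta_-}\big(\sqrt2(z-a_0)/\sigma_-\big)
\qquad\text{and}\qquad
r+r\,u_{\zeta_+}\big(\sqrt2(a_1-z)/\sigma_+\big),
\]
where the argument of $u_\zeta$ ranges over $[0,s_\zeta]$. The first is concave, the second is convex, and both solve $\B_{g^*}U=0$. Choose $a_1-a_0$ so that the domain of the first ends where that of the second begins. At that point both second derivatives vanish, and the first derivatives agree by~\eqref{eq:match}. The equation then gives $U=r+g^*U'$ for both arcs, so the values agree too.
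\end{proof}

\subsection{A Max strategy}

We first show how to follow an exponential function for a short range of $z$. A \emph{$K$-piece at $z^*$} is a function
\[
Q(z)=q+\frac s\beta\big(e^{-\beta(z-z^*)}-1\big)\qquad\text{with }|q|\le K\text{ and }s,|\beta|\in[1/K,K].
\]
It has $Q(z^*)=q$, $Q'(z^*)=-s$, and $Q''(z^*)=s\beta$.

\begin{lemma}\label{lem:piece}
Fix $g$ and $K$. For every $K$-piece $Q$ at $z^*$ and every small $\eps$, there is a function $P(v,z)$ such that, for all $v$ and $|z-z^*|\le2$,
\[
P(v,z)=Q(z)+O(\eps),\qquad
\Phi\big(P(\cdot,z')\big)(v)-\psi_v\big(P(v,z)\big)=\eps^2\,\B_gQ(z)+O(\eps^3).
\]
The bounds are uniform over all $K$-pieces.
\end{lemma}
\begin{proof}
For bounded $x$ we have $\psi_v(x)=x+\eps^2\big(r_1(v)-(r_1(v)+r_2(v))x\big)+O(\eps^4)$.

\emph{Case 1.} Let $P(v,z)=Q(z)+\eps Q'(z)h(v)+\eps^2k(v,z)$. Here $k(v,z)=Q''(z)k_1(v)+Q(z)k_2(v)+k_3(v)$, for vectors $k_i$ chosen below. With $Q$ and its derivatives evaluated at $z$, Taylor's formula gives
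\[
P(u,z')=Q+\eps Q'\big(w(v)+h(u)\big)+\eps^2\Big(-gQ'+Q''\big(\tfrac12w(v)^2+w(v)h(u)\big)+k(u,z)\Big)+O(\eps^3).
\]
Since $|Q'|$ is bounded away from $0$, for small $\eps$ the two extremes over $u\in N(v)$ are attained at $v^+$ and $v^-$. So $\Phi$ acts here as $M$. Using $h=w+Mh$, the difference in the statement is
\[
\eps^2\Big(-gQ'+Q''p+(r_1+r_2)Q-r_1+Mk-k\Big)(v)+O(\eps^3),\qquad\text{where }p=\tfrac12w^2+w\,Mh .
\]
We have $2p=h^2-(Mh)^2$, so $2\nu(p)=\nu\big(M(h^2)-(Mh)^2\big)=\sigma^2$. Since $M$ has a single recurrent class, for every $f$ there is $\hat f$ with $f+M\hat f-\hat f\equiv\nu(f)$. Let $k_1,k_2,k_3$ be these solutions for $p$, $r_1+r_2$, and $-r_1$. The bracket becomes $\B_gQ$.

\emph{Case 2.} Write $Q=q-s/\beta+Y$, where $Y(z)=(s/\beta)e^{-\beta(z-z^*)}$. Let $P(v,z)=q-s/\beta+\varphi^0_{\eps\beta}(v)Y(z)$. Since $\Phi$ commutes with affine maps,
\[
\Phi\big(P(\cdot,z')\big)(v)-P(v,z)=\varphi^0_{\eps\beta}(v)\,Y(z)\,\big(e^{\Lambda_0(\eps\beta)+\beta g\eps^2}-1\big).
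\]
By Lemma~\ref{lem:var}, $P=Q+O(\eps)$, and the right side is $\eps^2(\frac12\sigma_\pm^2Q''-gQ')+O(\eps^3)$. The sign is that of $\beta$, which is also that of $Q''$. Finally, $\psi_v(P)-P=\eps^2(r-Q)+O(\eps^3)$.
\end{proof}

Max will switch from piece to piece. Each piece is slightly more convex than the profile that it follows. The surplus that he accumulates in this way pays for the error of order $\eps$ at a switch.

\begin{lemma}\label{lem:follow}
Let $g^*$ and $U$ be as in Lemma~\ref{lem:ode}, and let $g<g^*$. For all small $\delta$, Max secures $g\sqrt\delta$ in $\G_\delta$.
\end{lemma}
\begin{proof}
All constants below are chosen independently of $\eps$.

\smallskip\noindent\textbf{A strict profile.}
For small $\eta>0$, let $H=U+\eta$ on $I=[b_0,b_1]=[a_0+\eta^{2/3},a_1-\eta^{2/3}]$. On $I$, the slope $|U'|$ is at least a positive constant times $\eta^{2/3}$. So for small $\eta$,
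\[
\B_gH=(g^*-g)U'+\eta<0\ \text{ on }I,\qquad H(b_0)=1+\eta-O(\eta^{4/3})>1 .
\]

\smallskip\noindent\textbf{The tail.}
Let $\bar z=a_1-2\eta^{2/3}$, $\bar\beta=-2H'(\bar z)/H(\bar z)>0$, and $\bar Q(z)=H(\bar z)e^{-\bar\beta(z-\bar z)}$. We have $H(\bar z)=\eta+O(\eta^{4/3})$ and $\bar\beta=O(\eta^{-1/3})$. So we can fix $\eta$ such that also
\begin{equation}\label{eq:tail}
2H(\bar z)\big(S^2\bar\beta^2/2+|g|\bar\beta+\max(r_1+r_2)\big)<\min r_1 .
\end{equation}
Let $\bar P(v,z)=\varphi^0_{\eps\bar\beta}(v)\bar Q(z)$. Then $0<\bar P\le\bar Q$. Also $\bar P=(1+O(\eps))\bar Q$, by the application of Lemma~\ref{lem:osc} at the start of the proof of Lemma~\ref{lem:var}, which is valid in both cases. By the eigenvector equation and~\eqref{eq:L0},
\[
\Phi\big(\bar P(\cdot,z')\big)(v)\le\bar P(v,z)\,e^{\eps^2(S^2\bar\beta^2/2+|g|\bar\beta)} .
\]
By~\eqref{eq:tail}, for small $\eps$ this is at most $\psi_v(\bar P(v,z))$ whenever $\bar Q(z)\le2H(\bar z)$. Let $\bar H$ equal $H$ on $[b_0,\bar z]$ and $\bar Q$ on $(\bar z,\infty)$.

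\smallskip\noindent\textbf{The pieces.}
Let $\kappa>0$ be small. For $z^*\in[b_0,\bar z]$, let $Q_{z^*}$ be a piece at $z^*$ with the same value and slope as $H$. Its second derivative at $z^*$ is $H''(z^*)+\kappa$ or $H''(z^*)+3\kappa$, chosen to have absolute value at least $\kappa$. By compactness, these are $K$-pieces for a single $K$. For small $\kappa$, there is $\kappa'>0$ with $\B_gQ_{z^*}(z^*)\le-2\kappa'$ for all $z^*$. By uniform continuity, there is $d\in(0,\frac12]$ such that $\B_gQ_{z^*}\le-\kappa'$ and $Q_{z^*}''\ge H''+\kappa/2$ at all $z\in I$ with $|z-z^*|\le2d$. At these points,
\begin{equation}\label{eq:surplus}
Q_{z^*}(z)\ge H(z)+\kappa(z-z^*)^2/4 .
\end{equation}
Note that $\bar Q(\bar z)=H(\bar z)$ and $\bar Q'(\bar z)<H'(\bar z)$. So, by decreasing $d$, we may also assume the following:
\begin{itemize}
\item $[\bar z-2d,\bar z+2d]\subseteq I$, and $H>1$ on $[b_0,b_0+2d]$;
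\item $\bar Q\le H$ on $[\bar z,\bar z+2d]$, and $H<\bar Q\le2H(\bar z)$ on $[\bar z-2d,\bar z)$.
\end{itemize}

\smallskip\noindent\textbf{The strategy.}
Let $\eps$ be small, and in particular let $|z'-z|\le d$ in every round. Max plays in phases. He chooses the initial credit $z_0>\bar z$ with $\bar Q(z_0)\le x_0$. We show that every later phase starts with a credit $z^*$ and a budget $x$ that satisfy
\begin{equation}\label{eq:start}
z^*\ge b_0\qquad\text{and}\qquad x\ge\bar H(z^*)+\sqrt\eps .
\end{equation}

Suppose that a phase starts with $z^*>\bar z$, as the first one does. Then $x\ge\bar Q(z^*)\ge\bar P(v,z^*)$. By Lemma~\ref{lem:round}, Max maintains $x_t\ge\bar P(v_t,z_t)$ until $z_t\le\bar z-d$, when the phase ends. At that time $z_t\in[\bar z-2d,\bar z-d]$, where $\bar Q-H$ is at least a positive constant. So~\eqref{eq:start} holds.

Suppose that a phase starts with $z^*\le\bar z$. Since $x\le1$, \eqref{eq:start} gives $z^*>b_0+2d$, so $[z^*-2d,z^*+2d]\subseteq I$. Let $P$ be the function that Lemma~\ref{lem:piece} gives for $Q_{z^*}$. Initially $x\ge P(v,z^*)$, by~\eqref{eq:start}. For $|z-z^*|\le2d$ we have $P>0$ by~\eqref{eq:surplus}, and $\Phi(P(\cdot,z'))(v)\le\psi_v(P(v,z))$ by Lemma~\ref{lem:piece}. So Max maintains $x_t\ge P(v_t,z_t)$ until $|z_t-z^*|\ge d$, when the phase ends. At that time~\eqref{eq:surplus} gives $x_t\ge H(z_t)+\kappa d^2/4-O(\eps)$. Since $H(z_t)\ge\bar H(z_t)$, \eqref{eq:start} holds again.

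Whether or not some phase lasts forever, $z_t\ge b_0$ at all times. Hence $E_t-g\eps t$ is bounded from below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $g^*$ solve~\eqref{eq:match}. Passing to the mirror game preserves the assumptions of each case, exchanges $\sigma_+$ with $\sigma_-$, and replaces $r$ by $1-r$. So $-g^*$ solves the mirrored equation. Apply Lemma~\ref{lem:follow} to both games. For $g<g^*<g'$ and small $\delta$, Max secures $g\sqrt\delta$ and Min secures $g'\sqrt\delta$. Therefore $\MP(\G_\delta)/\sqrt\delta\to g^*$, which also shows that $g^*$ is unique.

In Case~1, put $\zeta=g^*/(\sqrt2\sigma)\in(-1,1)$. Then~\eqref{eq:match} reads $L=J(\zeta)-J(-\zeta)=\pi\zeta/\sqrt{1-\zeta^2}$. Hence $\zeta=L/\sqrt{\pi^2+L^2}$.
\end{proof}

\section{Discussion and Future Directions}

The two parts of the theorem of \cite{AHC19} respond differently to income. On strongly-connected graphs, independence of the initial budgets survives all sufficiently small charges and all one-sided charges. Equality with the random-turn value survives subexponential growth of the money supply, but not exponential growth in general. In the settings of Theorems~\ref{thm:one} and~\ref{thm:two}, the deviation from that value is governed by the fluctuations of the random-turn game.

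We leave several questions open. The largest charge for which Theorem~\ref{thm:small} holds lies between the orders $2^{-D}$ and $2^{-D/2}$. Theorem~\ref{thm:two} does not cover games that are not regular and also have nonconstant charges, nor charges that vanish at some vertices. In such games a player may be able to trade payoff for income. Finally, we have considered only Richman bidding, and the same questions can be asked for poorman and taxman bidding with charging.

{\small
\begin{thebibliography}{99}
\bibitem{Ahm12} A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. \emph{J. Optim. Theory Appl.} 155, 2012.
\bibitem{AGH16} M. Akian, S. Gaubert, and A. Hochart. Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information. arXiv:1610.09651.
\bibitem{AAD24} S. Almagor, G. Avni, and N. Dafni. Robin Hood reachability bidding games. arXiv:2412.17718.
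\bibitem{AHGKM26} A. Asadi, T. A. Henzinger, E. Kafshdar Goharshady, P. Kebis, and K. Mallik. Generalized bidding games: where bidding and stochastic games meet. arXiv:2606.29420.
\bibitem{AGHM24} G. Avni, E. Kafshdar Goharshady, T. A. Henzinger, and K. Mallik. Bidding games with charging. In \emph{CONCUR}, 2024. arXiv:2407.06288.
\bibitem{AHC19} G. Avni, T. A. Henzinger, and V. Chonev. Infinite-duration bidding games. \emph{J. ACM} 66(4), 2019. arXiv:1705.01433.
\bibitem{AHI18} G. Avni, T. A. Henzinger, and R. Ibsen-Jensen. Infinite-duration poorman-bidding games. In \emph{WINE}, 2018. arXiv:1804.04372.
\bibitem{AHZ19} G. Avni, T. A. Henzinger, and \DJ. \v{Z}ikeli\'c. Bidding mechanisms in graph games. In \emph{MFCS}, 2019. arXiv:1905.03835.
\bibitem{AJZ21} G. Avni, I. Jecker, and \DJ. \v{Z}ikeli\'c. Infinite-duration all-pay bidding games. In \emph{SODA}, 2021. arXiv:2005.06636.
\bibitem{AS25} G. Avni and S. Sadhukhan. Mean-payoff and energy discrete bidding games. arXiv:2509.00506.
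\bibitem{BS91} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4, 1991.
\bibitem{Bla56} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{FM77} P. C. Fife and J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. \emph{Arch. Rational Mech. Anal.} 65, 1977.
\bibitem{GG04} S. Gaubert and J. Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.} 356, 2004.
\bibitem{HM72} R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Sci.} 18, 1972.
\bibitem{Koh80} E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. \emph{Math. Oper. Res.} 5(3), 1980.
\bibitem{LLPSU99} A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist, and D. H. Ullman. Combinatorial games under auction play. \emph{Games Econom. Behav.} 27(2), 1999.
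\bibitem{LLPU96} A. J. Lazarus, D. E. Loeb, J. G. Propp, and D. Ullman. Richman games. In \emph{Games of No Chance}, 1996.
\bibitem{Wei82} H. F. Weinberger. Long-time behavior of a class of biological models. \emph{SIAM J. Math. Anal.} 13, 1982.
\end{thebibliography}}

\end{document}
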